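\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dist}{\mathrm{dist}}

\title{Convex Decompositions and the Complexity of Finite Horizon Multiobjective Optimal Control Problems (MOC) with Many Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonconvex finite-horizon optimal control problems with $n$ states and $p$ objectives. We ask how many convex sets are needed to describe, with accuracy $\eps$, the region dominated by the Pareto optimal set, and how long it takes to locate the boundary of this region from a given target. For bounded Lipschitz data and $q$ control values, the logarithms of these two quantities are at most $\min\{p,\sqrt n/\eps,1/\eps^2\}$ and $\min\{n+p,\sqrt n/\eps,1/\eps^2\}$, up to logarithmic factors. When $n\ge2$ and $q$ is at least as large as these minima, both bounds are optimal up to such factors. The first is so unconditionally, and the second, for polynomially related parameters, under the exponential time hypothesis. We then turn to smooth control-affine problems whose running costs are all strongly convex in the control. For these, $O(\eps^{-k/2})$ convex problems suffice, with $k$ independent of $n$ and $p$, and we obtain an algorithm polynomial in $n$, $p$ and $1/\eps$. Under regularity assumptions, the exponent of an individual problem is bounded on both sides in terms of Morse indices of its optimal controls. For convex perturbations of a linear-quadratic problem of Morse index $k$, the exponent $k/2$ cannot be lowered, either for the number of convex sets or, under the strong exponential time hypothesis, for the running time.
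\end{abstract}

\pagestyle{myheadings}\thispagestyle{plain}
\markboth{CONVEX DECOMPOSITIONS FOR (MOC)}{CONVEX DECOMPOSITIONS FOR (MOC)}

\section{Introduction}

An optimal control problem acquires many objectives as soon as one trajectory has to perform well in many scenarios or respect many integral budgets. If the set of attainable costs, enlarged by $\R^p_+$, is convex, the number $p$ of objectives is not a serious obstacle: each Pareto optimal element minimizes a weighted sum \cite{SNT}. Without convexity the weighting method misses part of the Pareto optimal set. This paper determines how far from convex a multiobjective optimal control problem (MOC) can be, and what this costs in computing time.

Methods with global guarantees treat nonconvexity by discretizing the costs together with the $n$ states. Kumar and Vladimirsky \cite{KV} solve a Hamilton--Jacobi--Bellman equation in dimension $n+p-1$. Guigue \cite{G}, whose paper is our starting point, identifies the epigraph of the set-valued return function with a viability kernel and approximates it on a lattice. D\'esilles and Zidani \cite{DZ} use an auxiliary value function of $n+p$ variables. For accuracy $\eps$, such lattices have size $(1/\eps)^{O(n+p)}$, and the conclusion of \cite{G} raises the question of reducing the cost. The discrete theory of \cite{PY00} likewise keeps $p$ fixed. Tree methods \cite{SAF} avoid a lattice but are exponential in the number of time steps. Chebyshev scalarization \cite{KM} and the recent Hopf--Lax approach of \cite{LCLD} reach nonconvex parts of the Pareto optimal set, but rest on subproblems that are themselves nonconvex.

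In this paper we let $n$, $p$ and $\eps$ vary together. We measure nonconvexity by the least number $N(\eps)$ of convex sets whose union approximates the region dominated by the Pareto optimal set. As in \cite{G}, accuracy refers to this region, and not to the Hausdorff distance between Pareto optimal sets. Put
\begin{equation}\label{eq:Delta}
\Delta'=\min\Big\{p,\ \frac{\sqrt n}{\eps},\ \frac1{\eps^2}\Big\},\qquad
\Delta=\min\Big\{n+p,\ \frac{\sqrt n}{\eps},\ \frac1{\eps^2}\Big\}.
\end{equation}
Under the boundedness and Lipschitz assumptions of \cite{G}, with $q$ control values, we show that $\log N(\eps)$ is at most $\Delta'$, and that the logarithm of the time needed to solve a Chebyshev scalarization globally is at most $\Delta$, both up to logarithmic factors. For $n\ge2$ and enough control values we prove matching lower bounds. The one for time concerns polynomially related parameters and assumes the exponential time hypothesis (ETH). The outer terms of $\Delta$ correspond to lattices and trees. To our knowledge, the middle term and the lower bounds are new. Thus, when $n\le\eps^{-2}$, the exponential cost of the lattice methods is essentially unavoidable up to $p\approx\sqrt n/\eps$. Beyond this threshold, further objectives cost only a polynomial factor.

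We then show that the picture changes for smooth control-affine problems in which every running cost is strongly convex in the control. The weighting method then reaches every Pareto optimal control once $k$ real parameters are added. Here $k$ depends on the control dimension and on the bounds on the data, but not on $n$ or $p$. This gives $N(\eps)=O(\eps^{-k/2})$ and an algorithm using $O(\eps^{-k/2-3})$ evaluations of the data. For a problem whose optimal controls are interior and have unique multipliers, we bound the exponent of $N(\eps)$ on both sides by means of their Morse indices and nullities. For convex perturbations of a linear-quadratic problem of Morse index $k$, the worst-case exponent of $N(\eps)$ is exactly $k/2$. Under the strong exponential time hypothesis (SETH), that of the running time lies between $k/2$ and $k/2+3$.

Several of our tools are borrowed. The sampling in \S\ref{s:upper} is Maurey's empirical method \cite{Pi}. Hadamard matrices are used to amplify a gap in \cite{CNN}, and splitting the variables of a formula into $k$ groups is the device of \cite{PW}. Confining the nonconvexity of an action functional to finitely many modes goes back at least to \cite{AZ}, and branching on finitely many modes of a control is analyzed in \cite{HC}. The count $\eps^{-k/2}$ appears in \cite{Va} for quadratic programs with $k$ negative eigenvalues. In finite dimensions, the local relation between saddle points of a weighted sum and the curvature of the Pareto optimal set is discussed in \cite{Hi}, and the local convexity argument of \S\ref{s:morse} is related to \cite{Po}.

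The problem is stated in \S\ref{s:P}, and convex decompositions are defined in \S\ref{s:moo}. The general upper bounds are proved in \S\ref{s:upper} and the lower bounds in \S\ref{s:lower}. Strongly convex running costs are treated in \S\ref{s:leg}, the Morse index in \S\ref{s:morse}, and linear-quadratic examples in \S\ref{s:lq}. Remaining questions are listed in \S\ref{s:con}.

\section{The multiobjective optimal control problem}\label{s:P}

We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_1$ for the $\ell^1$ norm, $|\cdot|$ for the Euclidean norm, and $\one=(1,\dots,1)$. Inequalities between vectors hold componentwise, and $0<\eps\le1/2$. In \S\S\ref{s:P}--\ref{s:lower}, $c$ and $C$ denote positive absolute constants.

Let $\cU$ be the set of measurable controls $u:[0,1]\to U$. The trajectory and the cost of $u\in\cU$ are given by
$$
\dot x(t)=f(x(t),u(t)),\quad x(0)=0\in\R^n,\qquad J(u)=\int_0^1L(x(t),u(t))\,dt\in\R^p .
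$$
We denote by $\cG(n,p,q)$ the class of problems in which $U$ has $q\ge2$ elements and, for all $x$, $x'$ and $u$,
\begin{equation}\label{eq:lip}
\|(f,L)(x,u)\|\le1,\qquad \|(f,L)(x,u)-(f,L)(x',u)\|\le\|x-x'\|.
\end{equation}
The objective space is $Y=J(\cU)$. The Pareto optimal set $V$ is the set of minimal elements of $\mathrm{cl}(Y)$. Since compact sets are externally stable \cite{SNT}, the region dominated by $V$ is
$$
\cV=V+\R^p_+=\mathrm{cl}(Y)+\R^p_+ .
$$
It is the section, at the initial time and state, of the viability kernel studied in \cite{G}.

\begin{remark}\rm
Other horizons and other constants in (\ref{eq:lip}) only change the constants in \S\ref{s:upper}. Suppose that $U$ is compact and $f$, $L$ are continuous, as in \cite{G}. Then there is a finite $U'\subset U$ such that every $(f,L)(\cdot,u)$ is within $\eps$, on the unit ball, of some $(f,L)(\cdot,u')$ with $u'\in U'$. By Gronwall's lemma, replacing $U$ by $U'$ moves the costs by at most $C\eps$. Hence \S\ref{s:upper} applies, with $q$ the cardinality of $U'$. If $U\subset[0,1]^m$ and the data are also $1$-Lipschitz in $u$, one can take $\log q\le Cm\log(1/\eps)$.
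\end{remark}

\section{Convex decompositions in multiobjective optimization}\label{s:moo}

For a target $y\in\R^p$, the Chebyshev scalarization has the value
$$
\varphi(y)=\inf_{u\in\cU}\ \max_{1\le i\le p}\,(J_i(u)-y_i).
$$
The function $\varphi$ is $1$-Lipschitz, $\varphi(y+s\one)=\varphi(y)-s$, and $y+s\one\in\cV$ if and only if $\varphi(y)\le s$. In particular, $y+\varphi(y)\one$ lies on the boundary of $\cV$, and every element of $V$ arises in this way.

\begin{definition}
$N(\eps)$ is the least number of convex sets $C_1,\dots,C_N\subset\R^p$ such that
$$\cV\subset C_1\cup\dots\cup C_N\subset\cV-\eps\one .$$
\end{definition}

All our lower bounds on $N(\eps)$ come from the following observation.

\begin{lemma}\label{lem:mid}
If $y^1,\dots,y^r\in\cV$ and $\varphi((y^a+y^b)/2)>\eps$ whenever $a\ne b$, then $N(\eps)\ge r$.
\end{lemma}
\begin{proof}
A convex subset of $\cV-\eps\one=\{\varphi\le\eps\}$ contains at most one of these points.
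\end{proof}

\begin{definition}
The $\eps$-problem is the following: given $y$, compute $\varphi(y)$ within $\eps$ and find $u\in\cU$ with $J(u)\le y+(\varphi(y)+\eps)\one$.
\end{definition}

Our lower bounds concern the computation of the value alone. Algorithms are deterministic. They access the data through a routine that evaluates $f$ and $L$, and from \S\ref{s:leg} on also their first derivatives. Targets, arguments and values carry $O(\log(npq/\eps))$ digits, where $q$ is omitted if $U$ is infinite.

ETH states, in the form given by the sparsification lemma, that 3-SAT with $r$ clauses cannot be decided in time $2^{o(r)}$ \cite{IPZ}. SETH states that there is no $\gamma>0$ such that, for every clause width, satisfiability with $r$ variables can be decided in time $O(2^{(1-\gamma)r})$ \cite{IP}.

\section{Approximation of $\cV$ by convex sets}\label{s:upper}

Controls whose trajectories stay in a thin tube give a nearly convex set of costs. We first make this precise, and then count the tubes. Throughout, $\delta=1/S$ for an integer $S\ge2$, and $t_k=k\delta$.

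\subsection{The convex problem attached to a tube}

The occupation of a control $u$ is the sequence $\nu=(\nu_0,\dots,\nu_{S-1})$ of probability vectors on $U$ in which $\nu_k(v)$ is the fraction of $[t_k,t_{k+1}]$ where $u=v$. Every such sequence is the occupation of an explicit step control $u_\nu$. Write $f(x,\nu_k)=\sum_v\nu_k(v)f(x,v)$, and similarly for $L$.

For a sequence $\xi=(\xi_0,\dots,\xi_{S-1})$ in $\R^n$, define a polytope and a linear map by
$$
P_\xi=\Big\{\nu:\ \Big\|\delta\sum_{l<k}f(\xi_l,\nu_l)-\xi_k\Big\|\le3\delta\ \text{ for all }k<S\Big\},\qquad
G_\xi(\nu)=\delta\sum_{l<S}L(\xi_l,\nu_l).
$$
Here the vectors $f(\xi_l,v)$ and $L(\xi_l,v)$ may be rounded with an error of at most $\delta/2$.

\begin{proposition}\label{prop:tube}
{\rm(i)} If $u$ has occupation $\nu$ and $\|x(t_k)-\xi_k\|\le\delta$ for all $k<S$, then $\nu\in P_\xi$ and $\|J(u)-G_\xi(\nu)\|\le2\delta$.

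{\rm(ii)} If $\nu\in P_\xi$, then $\|J(u_\nu)-G_\xi(\nu)\|\le12\delta$.
\end{proposition}
\begin{proof}
Freezing the state on each step and using (\ref{eq:lip}), we get, for any control with occupation $\nu$,
$$
\Big\|x(t_k)-\delta\sum_{l<k}f(x(t_l),\nu_l)\Big\|\le\frac\delta2,\qquad
\Big\|J(u)-\delta\sum_{l<S}L(x(t_l),\nu_l)\Big\|\le\frac\delta2 .
$$
Part (i) follows by replacing $x(t_l)$ with $\xi_l$. In part (ii), the errors $e_k=\|x(t_k)-\xi_k\|$ satisfy $e_k\le4\delta+\delta\sum_{l<k}e_l$. Hence $e_k\le4\delta(1+\delta)^k\le11\delta$, and the bound on the cost follows.
\end{proof}

\subsection{The number of tubes}

Specifying every coordinate of the state at every time $t_k$ would take about $n/\delta$ digits. Instead, we specify the state only at waypoints about $\delta\sqrt n$ apart in time, and describe the motion between them by sampled control values.

\begin{lemma}\label{lem:sample}
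Let $\delta\le\tau\le1$ and $R=\lceil300\log(2n)\tau^2/\delta^2\rceil$. Consider a trajectory on an interval of length $\tau$, and a point $X_0$ within $\delta/10$ of its initial point. There are $R$ control values whose Euler polygon, started at $X_0$ with step $\tau/R$, stays within $3\delta/5$ of the trajectory.
\end{lemma}
\begin{proof}
Let $\eta=\tau/R$, so that $\eta\le\delta/200$. Choose independent times $s_j$, with $s_j$ uniform in the $j$th step $T_j$, and set $X_j=X_{j-1}+\eta f(X_{j-1},u(s_j))$. The sums
$$
M_j=\sum_{i\le j}\Big(\int_{T_i}f(x(s),u(s))\,ds-\eta f(x(s_i),u(s_i))\Big)
$$
have independent centered terms. Each coordinate of each term ranges in an interval of length $2\eta$. The maximal form of Hoeffding's inequality \cite{Ho} gives
$$
\Pr\Big(\max_j\|M_j\|\ge\frac{\delta}{10}\Big)\le2n\exp\Big(-\frac{R\delta^2}{200\tau^2}\Big)<1 .
$$
Fix an outcome outside this event. The errors $e_j$ at the nodes satisfy $e_j\le\delta/5+\eta+\eta\sum_{i<j}e_i$, so $e_j\le\exp(1)(\delta/5+\eta)\le0.56\,\delta$. Between nodes the error grows by at most $2\eta$.
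\end{proof}

\begin{proposition}\label{prop:net}
There is a list $\Xi$ of sequences $\xi$, with
$$
\log\#\Xi\le C\min\{\sqrt n/\delta,\ 1/\delta^2\}\log^2(nq/\delta),
$$
such that every trajectory satisfies $\max_{k<S}\|x(t_k)-\xi_k\|\le\delta$ for some $\xi\in\Xi$. The list can be generated in time $(npq/\delta)^C$ per entry.
\end{proposition}
\begin{proof}
Divide $[0,1]$ into $B=\lceil1/(\delta\sqrt n)\rceil$ blocks of length $\tau=1/B$. Then $\delta\le\tau\le\min\{1,\delta\sqrt n\}$. The first block starts at the origin. For each other block, choose a starting point of $(\delta/10)\Z^n$ in the unit ball. For each block, choose $R$ control values, with $R$ as in Lemma~\ref{lem:sample}. Form the Euler polygons and record their values at the times $t_k$. The list $\Xi$ consists of the results of all these choices. Lemma~\ref{lem:sample} gives the approximation property, with room for rounding errors.

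Put $m_0=\min\{\sqrt n/\delta,1/\delta^2\}$. We have
$$\log\#\Xi\le(B-1)n\log(20S+1)+BR\log q.$$
If $\delta\sqrt n\ge1$, then $B=1$. Otherwise $(B-1)n\le\sqrt n/\delta=m_0$. Finally, $BR\le C\log(2n)\tau/\delta^2\le Cm_0\log(2n)$.
\end{proof}

\subsection{A general algorithm}

The two propositions suggest the following procedure.

\medskip\noindent\textbf{Algorithm 1}

\noindent\textbf{Initialization} Set $S=\lceil14/\eps\rceil$ and generate $\Xi$.

\noindent\textbf{Main loop}
\begin{description}
\item[1] For each $\xi\in\Xi$ with $P_\xi\ne\emptyset$, solve the linear program $\min_{\nu\in P_\xi}\max_i(G_\xi(\nu)_i-y_i)$.
\item[2] Return the least value found and the corresponding control $u_\nu$.
\end{description}

\begin{theorem}\label{th:upper}
Every problem in $\cG(n,p,q)$ satisfies
$$\log N(\eps)\le C\Delta'\log^2(nq/\eps),$$
and the $\eps$-problem on $\cG(n,p,q)$ can be solved in time $(npq)^C\exp(C\Delta\log^2(nq/\eps))$.
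\end{theorem}
\begin{proof}
By Propositions~\ref{prop:tube} and~\ref{prop:net}, the closed convex sets $G_\xi(P_\xi)-2\delta\one+\R^p_+$, $\xi\in\Xi$, cover $\cV$ and lie in $\cV-14\delta\one$. Alternatively, cover $\mathrm{cl}(Y)$ by at most $\lceil2/\eps\rceil^p$ cubes of side $\eps$ that meet it, and attach $\R^p_+$ to the lowest corner of each. The better of the two decompositions gives the bound on $N(\eps)$.

The value returned by Algorithm 1 lies in $[\varphi(y)-12\delta,\varphi(y)+2\delta]$, and its control satisfies $J(u_\nu)\le y+(\varphi(y)+14\delta)\one$. Each linear program has polynomial size. This gives the time bound unless $\Delta=n+p$.

If $\Delta=n+p$, we use the classical lattice method. Adjoin the accumulated costs to the state, and take $R=\lceil300\log(2n+2p)/\delta^2\rceil$ Euler steps, rounding after each step to a lattice of mesh $\delta/R$. Compute the reachable lattice points step by step, keeping one control sequence for each. By Gronwall's lemma, every lattice path is within $C\delta$ of the trajectory of its own control sequence. By Lemma~\ref{lem:sample} with $\tau=1$ in dimension $n+p$, every trajectory is within $C\delta$ of a lattice path. There are at most $(CR/\delta)^{n+p}$ lattice points to consider, and $n+p\le\eps^{-2}$. Taking $\delta$ of order $c\eps$ completes the proof.
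\end{proof}

\section{Lower bounds}\label{s:lower}

We now show that about $\sqrt n/\eps$ binary decisions can be imposed on a trajectory, provided this number does not exceed $1/\eps^2$. For $d$ a power of two, let $H_d$ be the Sylvester--Hadamard matrix. Its entries are $\pm1$, and $H_d^TH_d=d\,\mathrm{Id}$. Hence
\begin{equation}\label{eq:had}
\|H_dv\|\ge|v|\ge\|v\|_1/\sqrt d\qquad(v\in\R^d).
\end{equation}

\subsection{Encoding an integer program}

Let $d\le K$ be powers of two, $\lambda=1/(4K)$ and $U=\{0,1,\dots,K\}$. For a control $u$ and $1\le i\le K$, let $\lambda z_i(u)$ be the total time during which $u=i$. One objective is enough to make the vector $z(u)$ nearly integral.

\begin{lemma}\label{lem:gadget}
There is a problem in $\cG(d+1,1,K+1)$, with cost $J_0\ge0$, such that:

{\rm(i)} every $z\in\{0,1\}^K$ equals $z(u)$ for some control with $J_0(u)=0$;

{\rm(ii)} for every control $u$ there is $z\in\Z_+^K$ with $\|z(u)-z\|_1\le128K^2J_0(u)/\sqrt d$.
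\end{lemma}
\begin{proof}
Put $B=K/d$ and $h=d\lambda=1/(4B)$. Label the nonzero controls by pairs $(b,j)$ with $1\le b\le B$ and $1\le j\le d$. The state is $(x_0,x)\in\R\times\R^d$, where $\dot x_0=1$. The velocity $\dot x$ is zero under the control $0$, and is the $j$th column of $H_d$ under $(b,j)$. Thus, with $v=H_d^{-1}x$, the coordinate $v_j(t)$ is the time spent so far on the controls $(\cdot,j)$. Define
$$
D(x)=\frac1{\sqrt d}\sum_{j=1}^d\dist(v_j,\lambda\Z).
$$
By (\ref{eq:had}), $D$ is $1$-Lipschitz for the supremum norm. Moreover $D\le h$.

Let $W_b=[(4b-4)h,(4b-3)h]$ and $W=\bigcup_bW_b$. Define the running cost by
\begin{align*}
2L_0(x_0,x,0)&=\min\{D(x),\dist(x_0,W)\},\\
2L_0(x_0,x,(b,j))&=\min\{D(x),\dist(x_0,W)\}+\min\{1,\dist(x_0,W_b)\}.
\end{align*}
Then (\ref{eq:lip}) holds. For (i), use each control $(b,j)$ for a time $\lambda z_{b,j}$ inside $W_b$, and the control $0$ otherwise. Outside $W$ we then have $v\in\lambda\Z^d$, so $L_0$ vanishes along the whole trajectory.

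For (ii), put $\eta=2J_0(u)$. The interval $[(4b-2)h,(4b-1)h]$ is at distance at least $h$ from $W$, so $2L_0\ge D$ there. Let $s_b$ minimize $D(x(t))$ on this interval, and let $s_0=0$. Then
$$
\sum_{b=0}^B\sum_{j=1}^d\dist(v_j(s_b),\lambda\Z)\le\sqrt d\,\eta/h .
$$
If a control $(b,j)$ is used at a time $t\notin[s_{b-1},s_b]$, then $\dist(t,W_b)\ge h$. These times therefore have total measure at most $\eta/h$. Each of them affects at most two terms of the following sum, so
$$
\sum_{b,j}\big|\lambda z_{b,j}(u)-\big(v_j(s_b)-v_j(s_{b-1})\big)\big|\le2\eta/h .
$$
Combining the two estimates gives
$$
\sum_{b,j}\dist(z_{b,j}(u),\Z)\le\frac{4\sqrt d\,\eta}{\lambda h}=\frac{64K^2\eta}{\sqrt d}.
$$
Since $z(u)\ge0$, the nearest integers are nonnegative.
\end{proof}

A single coordinate of $z(u)$ changes a cost by at most $\lambda$, which may be far below $\eps$. A second Hadamard matrix makes many such small changes visible together.

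\begin{proposition}\label{prop:encode}
Let $A$ be a $K\times K$ matrix whose columns have $\ell^1$ norm at most $1$. For $b\in\R^K$ put
$$
\rho(b)=\frac1K\inf_{z\in\Z^K_+}\|Az-b\|_1,\qquad y(b)=(0,\ \lambda H_Kb,\ -\lambda H_Kb).
$$
There is a problem in $\cG(d+1,2K+1,K+1)$ such that $y(b)\in Y$ for all $b\in A\{0,1\}^K$, and
$$
\varphi(y(b))\ge\frac{\rho(b)\sqrt d}{132\,K}\qquad\text{for all }b\in\R^K .
$$
\end{proposition}
\begin{proof}
Add $2K$ running costs to the problem of Lemma~\ref{lem:gadget}. Under the control $i\ge1$ they are plus and minus the $i$th column of $H_KA$, and under the control $0$ they vanish. They are bounded by $1$, and
$$J(u)=(J_0(u),\ \lambda H_KAz(u),\ -\lambda H_KAz(u)).$$
The first claim follows from Lemma~\ref{lem:gadget}(i).

For any control, let $\sigma=\max_i(J_i(u)-y_i(b))$. Then $0\le J_0(u)\le\sigma$, and (\ref{eq:had}) gives
$$\|Az(u)-b\|_1\le\sqrt K\,\sigma/\lambda\le4K^2\sigma/\sqrt d.$$
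With Lemma~\ref{lem:gadget}(ii) we obtain $K\rho(b)\le132K^2\sigma/\sqrt d$.
\end{proof}

A problem can always be padded with idle states and with copies of objectives and control values. Given $n\ge2$ and $K$, we take for $d$ the largest power of two not exceeding $\min\{n-1,K\}$. Then $d\ge\min\{n/2,K\}$, so for $0<\theta\le1/4$,
\begin{equation}\label{eq:gap}
K\le\theta\min\{\sqrt n/\eps,\ 1/\eps^2\}\quad\Longrightarrow\quad\sqrt d/K\ge\eps/\sqrt\theta .
\end{equation}

\subsection{Optimality of Theorem~\ref{th:upper}}

We begin with the unconditional statement.

\begin{theorem}\label{th:pieces}
If $n\ge2$ and $q\ge\Delta'\ge C$, then some problem in $\cG(n,p,q)$ satisfies $\log N(\eps)\ge c\Delta'$.
\end{theorem}
\begin{proof}
Let $\theta=1100^{-2}$, and let $K$ be the largest power of two not exceeding $\theta\Delta'$. Apply Proposition~\ref{prop:encode} with $A=\mathrm{Id}$. By Hoeffding's inequality, a Hamming ball of radius $K/4$ contains at most a fraction $e^{-K/8}$ of $\{0,1\}^K$. A greedy choice therefore gives at least $e^{K/8}$ points $b\in\{0,1\}^K$ with mutual distances above $K/4$. The midpoint of any two has $\rho\ge1/8$. The map $b\mapsto y(b)$ is linear, so (\ref{eq:gap}) shows that the points $y(b)$ satisfy the hypothesis of Lemma~\ref{lem:mid}.
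\end{proof}

For the running time we use the quasi-linear PCP theorem \cite{BS,Di}, combined with the bounded-occurrence reduction of \cite{PY91}, in the following form. There are constants $c_1$, $D_0$, $\gamma_0>0$ and a polynomial-time map sending each 3-CNF formula with $r$ clauses, $r$ large, to a 3-CNF formula with $r'\le r\log^{c_1}r$ clauses in which each variable occurs at most $D_0$ times. If the first formula is satisfiable, so is the second. Otherwise, every assignment falsifies at least $\gamma_0r'$ clauses of the second.

\begin{theorem}\label{th:eth}
Assume ETH. Let $n\ge2$, $p\ge1$ and $1/\eps\ge2$ be integer-valued functions of an integer $s$, bounded by a polynomial in $s$ and computable in time polynomial in $s$, such that $\Delta\ge s$. Then no algorithm solves the $\eps$-problem on $\cG(n,p,s)$ in time $\exp(s/\log^{c_1+1}s)$ for all large $s$.
\end{theorem}
\begin{proof}
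Apply the above map to a formula with $r$ clauses. For every variable $v$ of the new formula, and every clause $\kappa=l_1\vee l_2\vee l_3$, write the equations
$$
z_v+z_{\neg v}=1,\qquad z_{l_1}+z_{l_2}+z_{l_3}-z_\kappa-z'_\kappa=1 .
$$
If the formula is satisfiable, they have a solution with entries in $\{0,1\}$. Conversely, given nonnegative integer entries, declare $v$ true when $z_v\ge1$. A clause is then satisfied if its own equation and those of its variables hold. So if the formula is unsatisfiable, at least $\gamma_0r'/D_0$ equations fail, each by at least $1$.

Let $K$ be the least power of two with $K\ge8r'$. Divide the equations by $D_0+1$ and pad them with zeros. We obtain $A$ and $b$ as in Proposition~\ref{prop:encode}. In the satisfiable case $b\in A\{0,1\}^K$. Otherwise $\rho(b)\ge\rho_0=\gamma_0/(16D_0(D_0+1))$. Set $s=\lceil K/\theta\rceil$, where $\theta$ is a small constant. Since $n+p\ge s$, there are two cases.

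\begin{enumerate}
\item $p\ge s/2$. Then $p\ge2K+1$, and Proposition~\ref{prop:encode} applies. By (\ref{eq:gap}), $\varphi(y(b))$ is at most $0$ in the satisfiable case and at least $\rho_0\eps/(132\sqrt\theta)$ otherwise.

\item $n\ge s/2$. Then $n\ge3K+3$, and we store the objectives in the state. Take the problem of Proposition~\ref{prop:encode} with $d=K$. Its dynamics $f(u)$ do not depend on the state. Let $\chi$ be the tent function on $[0,1/2]$ of height $4$, and let $\beta=1/20$. With one more state serving as the clock $t$, consider
$$
\dot X=\beta\chi(t)f(u),\qquad\dot Z=\beta^2\chi(t)L(X/\beta,u),
$$
with the single running cost
$$
\beta^3\chi(t-\tfrac12)\min\Big\{1,\ \max\big\{0,\ \max_i(Z_i/\beta^2-y_i(b))\big\}\Big\}.
$$
These data satisfy (\ref{eq:lip}). Since $\int\chi=1$, a change of time shows that $Z(1/2)/\beta^2$ ranges over the original objective space, and $Z$ is constant afterwards. The optimal value is therefore $0$ in the satisfiable case. Otherwise it is at least $\beta^3\rho_0/(132\sqrt K)\ge\beta^3\rho_0\eps/(132\sqrt\theta)$.
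\end{enumerate}

For small $\theta$ the gap exceeds $2\eps$ in both cases, and the data can be evaluated in time polynomial in $s$. Since $s=O(r\log^{c_1}r)$, the supposed algorithm would decide 3-SAT in time $2^{o(r)}$.
\end{proof}

\begin{remark}\rm
If $\Delta$ is of order $s$ in Theorem~\ref{th:eth}, then Theorem~\ref{th:upper} gives the time $\exp(O(s\log^2s))$. So the bounds match, up to logarithmic factors in the exponent, in all three regimes of (\ref{eq:Delta}). For small $n$ the lower bound cannot come from counting evaluations, because $q(C/\eps)^n$ evaluations determine the data within $\eps$ on the unit ball, whatever $p$ is.
\end{remark}

\section{Running costs that are strongly convex in the control}\label{s:leg}

From now on $U\subset\R^m$ is compact and convex, and the data may depend on $t$. We write $\|\cdot\|_2$ for the norm of $L^2=L^2(0,1;\R^m)$. We replace (\ref{eq:lip}) by the following assumptions, in which $\R^n$ and $\R^m$ carry Euclidean norms and derivatives carry operator norms. They are required for $x$ in a convex set containing the unit neighborhood of every trajectory.

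\begin{description}
\item[($\mathbf{H_1}$)] $f(t,x,u)$ is affine in $u$, and $|u|\le M$ on $U$.
\item[($\mathbf{H_2}$)] $f$ and each $L_i$ have second derivatives in $(x,u)$ that are continuous in $(t,x,u)$. These functions and their first derivatives in $(x,u)$ are bounded by $M$ and are $M$-Lipschitz in $(t,x,u)$.
\item[($\mathbf{H_3}$)] $L_{i,uu}\ge\mu\,\mathrm{Id}$ for every $i$, where $\mu>0$.
\end{description}

No convexity in the state is assumed. We recall that the gradient of $J_i$ in $L^2$ is
\begin{equation}\label{eq:grad}
\nabla J_i(u)=L_{i,u}+f_u^T\pi_i,\qquad\dot\pi_i=-f_x^T\pi_i-L_{i,x},\quad\pi_i(1)=0 .
\end{equation}

\begin{definition}
A convexifier of rank $k$ is a linear map $\Lambda:L^2\to\R^k$, given by integration against a Lipschitz matrix function of $t$, such that $J_i(u)+\frac12|\Lambda u|^2$ is convex on $\cU$ for every $i$.
\end{definition}

\begin{proposition}\label{prop:rank}
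Under $(\mathbf{H_1})$--$(\mathbf{H_3})$ there is a convexifier that depends only on $M$, $\mu$ and $m$. Its rank is at most $m(1+C_0/\mu)$, where $C_0$ depends only on $M$, and it makes every objective $\mu/4$-strongly convex.
\end{proposition}
\begin{proof}
Here constants depend only on $M$. Consider a segment in $\cU$ with direction $v$, and put $\hat v(t)=\int_0^tv$. The first and second derivatives $\xi$, $\zeta$ of the trajectory along the segment vanish at $t=0$ and satisfy
$$
\dot\xi=f_x\xi+f_uv,\qquad\dot\zeta=f_x\zeta+f_{xx}[\xi,\xi]+2f_{xu}[\xi,v].
$$
By $(\mathbf{H_1})$, $f_u$ does not depend on $u$, so it is Lipschitz in $t$ along a trajectory. Integration by parts gives $|\int_0^tf_uv|\le C(|\hat v(t)|+\|\hat v\|_2)$. Gronwall's lemma and $\|\hat v\|_2\le\|v\|_2$ then yield $\|\xi\|_2\le C\|\hat v\|_2$ and $\sup|\zeta|\le C\|\hat v\|_2\|v\|_2$. Now
\begin{equation}\label{eq:second}
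D^2J_i[v,v]=\int_0^1\big(L_{i,uu}[v,v]+2L_{i,xu}[\xi,v]+L_{i,xx}[\xi,\xi]+L_{i,x}\cdot\zeta\big)\,dt .
\end{equation}
Hence
$$
D^2J_i[v,v]\ge\mu\|v\|_2^2-C_0\|\hat v\|_2\|v\|_2\ge\frac\mu2\|v\|_2^2-\frac{C_0^2}{2\mu}\|\hat v\|_2^2 .
$$
Let $\sigma_j=1/((j-\frac12)\pi)$, and let $v_j\in\R^m$ be the coefficients of $v$ in the orthonormal basis $\sqrt2\cos(t/\sigma_j)$, $j\ge1$. Then $\|\hat v\|_2^2=\sum_j\sigma_j^2|v_j|^2$. Let $\Lambda v$ consist of the vectors $C_0\sigma_jv_j/\sqrt{2\mu}$ for which $C_0^2\sigma_j^2>\mu^2/2$. There are at most $1+C_0/\mu$ such indices $j$, and $D^2J_i[v,v]+|\Lambda v|^2\ge\frac\mu4\|v\|_2^2$.
\end{proof}

We call $u$ weakly optimal if no control improves every $J_i(u)$ strictly. Given $\Lambda$ and $a\in\R^k$, put
$$
J^a(u)=J(u)+\tfrac12|\Lambda u-a|^2\,\one .
$$

\begin{theorem}\label{th:weight}
Assume $(\mathbf{H_1})$--$(\mathbf{H_3})$, and let $\Lambda$ be a convexifier of rank $k$.

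{\rm(i)} $\cV=Y+\R^p_+$, and this set is the union over $a\in\R^k$ of the convex sets $J^a(\cU)+\R^p_+$. Every weakly optimal control minimizes the convex functional $w\cdot J^a$ for some $a\in\R^k$ and some $w\ge0$ with $w\cdot\one=1$.

{\rm(ii)} $N(\eps)\le C\eps^{-k/2}$.

{\rm(iii)} The $\eps$-problem can be solved with $C\eps^{-k/2-3}$ evaluations of the data and projections onto $U$, each accompanied by a number of arithmetic operations polynomial in $n$, $m$, $p$ and $k$.

The constant $C$ depends only on $M$ and $\Lambda$. For the convexifier of Proposition~\ref{prop:rank}, $C$ and $k$ are independent of $n$ and $p$, and the minimizer in {\rm(i)} is unique.
\end{theorem}
\begin{proof}
(i) The set $\cU$ is convex and weakly compact in $L^2$. Each $J_i$ is a continuous convex function minus a weakly continuous one, so it is weakly lower semicontinuous. Hence $Y+\R^p_+$ is closed and equals $\cV$. The components of $J^a$ are convex, and $J^a(u)\ge J(u)$ with equality for $a=\Lambda u$. This gives the decomposition. It also shows that a weakly optimal $u$ is weakly optimal for $J^{\Lambda u}$, and the separation theorem provides $w$.

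(ii) Take a set $\mathcal A$ of at most $C\eps^{-k/2}$ points such that each point of the bounded set $\Lambda\cU$ is within $\sqrt{2\eps}$ of $\mathcal A$. The sets $J^a(\cU)-\eps\one+\R^p_+$, $a\in\mathcal A$, cover $\cV$ and lie in $\cV-\eps\one$.

(iii) It suffices to reach accuracy $C\eps$ when $1/\eps$ is an integer. By the proof of (ii), it is enough to minimize the convex function $\Phi=\max_i(J^a_i-y_i)$ within $C\eps$, for each $a\in\mathcal A$. Let $u$ be a step control of mesh $\eps$. Euler's method for the state gives all $J_i^a(u)$ within $C\eps$. Choose an index that attains the computed maximum. Euler's method for (\ref{eq:grad}) then gives a step function $g$ of mesh $\eps$ with $\|g-\nabla J_i^a(u)\|_2\le C\eps$. This takes $C/\eps$ evaluations, and
$$
\|g\|_2\le C,\qquad\Phi(u')\ge\Phi(u)+\langle g,u'-u\rangle-C\eps\quad(u'\in\cU).
$$
Let $u^+$ be the pointwise projection of $u-\eps g$ onto $U$, which is again a step control of mesh $\eps$. If $u^*$ minimizes $\Phi$, then
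$$
\|u^+-u^*\|_2^2\le\|u-u^*\|_2^2-2\eps\,(\Phi(u)-\Phi(u^*))+C\eps^2 .
$$
Summing over $\eps^{-2}$ iterations shows that the iterate with the least computed value is optimal within $C\eps$.
\end{proof}

\begin{remark}\rm
Suppose that only $L_1$, an energy say, is strongly convex in $u$, while the other running costs are convex in $u$. For $\theta>0$ the theorem applies to the objectives $J_1$ and $J_i+\theta J_1$, $i\ge2$. Their Pareto optimal controls are Pareto optimal for $J$. They include every properly efficient control \cite{Ge} whose trade-off bound is below $1/\theta$. Indeed, a control that dominates it for the new objectives must gain some $g>0$ in $J_1$ while losing at most $\theta g$ in each other objective.
\end{remark}

\section{The number of convex sets and the Morse index}\label{s:morse}

The rank in Proposition~\ref{prop:rank} is an a priori bound. We now relate the growth of $N(\eps)$ for one fixed problem to its optimal controls alone. Constants in this section depend on the problem. Let $\cS$ be the set of weakly optimal controls. In addition to $(\mathbf{H_1})$--$(\mathbf{H_3})$, assume:

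\begin{description}
\item[($\mathbf{H_4}$)] The controls in $\cS$ take their values in a fixed compact subset of the interior of $U$.
\item[($\mathbf{H_5}$)] $DJ(u)$ has rank $p-1$ for every $u\in\cS$.
\end{description}

For every $y$ the infimum $\varphi(y)$ is attained, and $\cS$ is the set of all these minimizers. By $(\mathbf{H_4})$ and the multiplier rule, a minimizer $u$ has weights $w\ge0$, $w\cdot\one=1$, supported on the indices that attain the maximum, such that $w\cdot DJ(u)=0$. By $(\mathbf{H_5})$, $w=w(u)$ is determined by $u$, and the range of $DJ(u)$ is $w^\perp$.

By (\ref{eq:grad}), the equation $w\cdot DJ(u)=0$ is a pointwise equation for $u(t)$ that is Lipschitz in $t$ and strongly monotone in $u(t)$. The controls in $\cS$ are therefore uniformly Lipschitz. Being closed, $\cS$ is compact in $C^0=C([0,1];\R^m)$, and $w(\cdot)$ is continuous on $\cS$ by uniqueness. The map $J$ is of class $C^2$ near $\cS$ in $C^0$. By (\ref{eq:second}), $D^2J_i(u)$ is a bounded form on $L^2$ that depends continuously on $u\in C^0$.

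For $u\in\cS$ put $Q_u=w(u)\cdot D^2J(u)$. By Proposition~\ref{prop:rank}, the spectrum of $Q_u$ below $\mu/4$ consists of at most $m(1+C_0/\mu)$ eigenvalues, counted with multiplicity. Let $\mathrm{ind}(u)$ and $\mathrm{nul}(u)$ be the numbers of negative and of zero eigenvalues. In the classical calculus of variations, $\mathrm{ind}(u)$ counts the focal points along the extremal. Call $u\in\cS$ strict if all components of $w(u)$ are positive and $J(u')\le J(u)$ implies $u'=u$. Define
$$
k^-=\max_{u\ \mathrm{strict}}\mathrm{ind}(u),\qquad k^+=\max_{u\in\cS}\,(\mathrm{ind}(u)+\mathrm{nul}(u)),
$$
with $k^-=0$ if no control is strict.

\begin{theorem}\label{th:morse}
Under $(\mathbf{H_1})$--$(\mathbf{H_5})$,
$$c\,\eps^{-k^-/2}\le N(\eps)\le C\,\eps^{-k^+/2}.$$
\end{theorem}
\begin{proof}
Fix $u^*\in\cS$, put $w=w(u^*)$, and let $\Pi y=y-(w\cdot y)\one$ be the projection onto $w^\perp$ along $\one$. Let $E\subset C^0$ be any subspace that $DJ(u^*)$ maps isomorphically onto $w^\perp$. For $u$ near $u^*$ and small $e\in w^\perp$, the implicit function theorem gives a $C^2$ map $v(u,e)\in E$ such that
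\begin{equation}\label{eq:ift}
\Pi J(u+v(u,e))=\Pi J(u)+e,\qquad\|v(u,e)\|_{C^0}\le C|e| .
\end{equation}

First, we prove the upper bound. Let $k=\mathrm{ind}(u^*)+\mathrm{nul}(u^*)$. By the spectral theorem there is a bounded linear map $\Lambda:L^2\to\R^k$ such that $Q_{u^*}[v,v]+|\Lambda v|^2$ is coercive. Define $J^a$ with this $\Lambda$. Its components need not be convex, but $w\cdot J^a$ is strongly convex for $\|\cdot\|_2$ on a ball $\mathcal N\subset C^0$ of small radius $r$ around $u^*$.

Let $a\in\Lambda\mathcal N$. For a convex combination $\bar u=\sum_l\theta_lu_l$ of points of $\mathcal N$, put
$$
\sigma^2=\sum_l\theta_l\|u_l-\bar u\|_2^2\le4r^2,\qquad e=\sum_l\theta_lJ^a(u_l)-J^a(\bar u).
$$
Taylor's formula gives $|e|\le C\sigma^2$ and $w\cdot e\ge c\sigma^2$, with constants independent of $a$ and of small $r$. Let $u'=\bar u+v(\bar u,\Pi e)$, which is admissible by $(\mathbf{H_4})$. Since $w\cdot DJ(u^*)=0$, the derivative of $w\cdot J^a$ is $O(r)$ on the segment from $\bar u$ to $u'$. Hence, if $r$ is small enough,
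$$
w\cdot(J^a(u')-J^a(\bar u))\le Cr\sigma^2\le w\cdot e .
$$
As $\Pi J^a=\Pi J$, (\ref{eq:ift}) shows that $J^a(u')-J^a(\bar u)-e$ is a multiple of $\one$. By the last inequality this multiple is nonpositive. Thus
$$J(u')\le J^a(u')\le\sum_l\theta_lJ^a(u_l).$$
It follows that the convex set
$$
\mathrm{co}\{J(u):\ u\in\mathcal N,\ |\Lambda u-a|^2\le2\eps\}+\R^p_+
$$
lies in $\cV-\eps\one$. At most $C\eps^{-k/2}$ such sets are needed to cover $J(\mathcal N)+\R^p_+$. Finitely many balls $\mathcal N$, chosen independently of $\eps$, cover $\cS$. Since $\cV=J(\cS)+\R^p_+$, the upper bound follows.

Second, we prove the lower bound. Let $u^*$ be strict, of index $k\ge1$, and put $y^*=J(u^*)$. By density there is a $k$-dimensional subspace $W\subset C^0$ on which $Q_{u^*}$ is negative definite. The map $DJ(u^*)$ is injective on $W$. Indeed, if $DJ(u^*)v=0$ with $0\ne v\in W$, then $J(u^*+sv)=y^*+O(s^2)$. A correction of size $O(s^2)$ given by (\ref{eq:ift}) would then produce the cost
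$$y^*+\big(\tfrac12s^2Q_{u^*}[v,v]+o(s^2)\big)\one,$$
contradicting weak optimality. We may therefore choose $E\supset W$. The space $F=DJ(u^*)W$ has dimension $k$.

Put $\psi_u(e)=w\cdot(J(u+v(u,e))-J(u))$, so that $\psi_u(0)=0$ and
$$J(u+v(u,e))=J(u)+e+\psi_u(e)\one .$$
Since $w\cdot DJ(u^*)=0$, the second derivative of $\psi_{u^*}$ at $0$ in the direction $DJ(u^*)v$, $v\in E$, equals $Q_{u^*}[v,v]$. By continuity, $\psi_u(e)+\psi_u(-e)\le-c|e|^2$ for all $u$ in a fixed neighborhood of $u^*$ and all $e$ in a fixed neighborhood of $0$ in $F$.

Let $u_y$ be any minimizer for $\varphi(y)$. Compactness of $\cS$ and strictness of $u^*$ imply that $u_y\to u^*$ as $y\to y^*$. So for $y$ near $y^*$ all components of $w(u_y)$ are positive, and hence $J(u_y)=y+\varphi(y)\one$. Testing with $u_y+v(u_y,\pm e)$ gives $\varphi(y\pm e)\le\varphi(y)+\psi_{u_y}(\pm e)$. Therefore
$$
\varphi(y+e)+\varphi(y-e)-2\varphi(y)\le-c|e|^2\qquad(e\in F\text{ small}).
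$$
Now let $y',y''\in y^*+F$ be near $y^*$. The points $y'+\varphi(y')\one$ and $y''+\varphi(y'')\one$ belong to $\cV$, and by the last inequality $\varphi\ge c|y'-y''|^2/8$ at their midpoint. Lemma~\ref{lem:mid}, applied to a grid of mesh $C\sqrt\eps$ in a fixed small ball of $y^*+F$, gives $N(\eps)\ge c\,\eps^{-k/2}$.
\end{proof}

\begin{remark}\rm
When $k^-=k^+$, the theorem gives the exact order of $N(\eps)$. For example, let $\dot x=u\in[-4,4]$ and $L_{1,2}=u^2/2-2u\sin x\pm u$. The weakly optimal controls are constants in $[-3,3]$, and $Q_u[v,v]=\int v^2-2\cos(x(1))(\int v)^2$. The control $u=0$ is strict, so $k^-=k^+=1$.
\end{remark}

\section{Convex perturbations of linear-quadratic problems}\label{s:lq}

We finally show that the Morse index also governs the running time.

\subsection{Description}

Fix dynamics $\dot x=A_0x+B_0u$ with $U=[-1,1]^m$, and a quadratic form $g(x,u)$ with $g_{uu}$ positive definite. All coefficients are rational. Let
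$$Q(u)=\int_0^1g(x(t),u(t))\,dt,$$
and write $Q(\cdot,\cdot)$ for the associated symmetric bilinear form on $L^2$. Its Morse index $k$, the largest dimension of a subspace on which it is negative definite, is finite by Proposition~\ref{prop:rank}. We assume $k\ge1$.

Let $\mathcal K$ be the class of problems with these dynamics, and any number of objectives, that satisfy $(\mathbf{H_2})$ and in which every $L_i-g$ is convex in $(x,u)$. Here $M$ is a sufficiently large constant, depending only on $A_0$, $B_0$ and $g$. We need a basis of negative directions whose coefficients can be read from the control on short time intervals.

\begin{lemma}\label{lem:basis}
There are disjoint nondegenerate intervals $I_1,\dots,I_k$, a number $\eta>0$, and continuous piecewise linear functions $e_1,\dots,e_k$ such that:

{\rm(i)} $Q(e_j,e_l)=-\lambda_j\delta_{jl}$ with $\lambda_j>0$;

{\rm(ii)} the first component of $e_j$ equals $\eta\delta_{jl}$ on $I_l$;

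{\rm(iii)} $\sum_j\alpha_je_j\in\cU$ for all $\alpha\in[0,1]^k$.
\end{lemma}
\begin{proof}
Start from $e^0_1,\dots,e^0_k\in L^2$ with $Q(e_j^0,e_l^0)=-\delta_{jl}$. Take short disjoint intervals $I_l$ with rational endpoints. There are continuous piecewise linear functions $e'_j$, $e''_j$ with rational nodes such that $e''_j$ vanishes on every $I_l$ and the first component of $e'_j$ equals $\delta_{jl}$ on $I_l$. If the intervals are short enough, both can be taken as close to $e_j^0$ in $L^2$ as we wish. For $j=1,\dots,k$ in turn, add to $e'_j$ the combination of $e''_1,\dots,e''_{j-1}$ that makes it $Q$-orthogonal to the functions already constructed. The linear system for the coefficients has a matrix close to $-\mathrm{Id}$ and a small right-hand side. So it is solvable, and $Q$ remains negative on the result. Finally, multiply all $k$ functions by a small rational $\eta$.
\end{proof}

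Let $\omega_j$ be the tent function on $I_j$ with integral $1$, and let $u^1$ be the first component of $u$. Define
$$
a_j(u)=-\frac{Q(e_j,u)}{\lambda_j},\qquad b_j(u)=\int_0^1\omega_j(t)\frac{u^1(t)}{\eta}\,dt .
$$
Both functionals take the value $\alpha_j$ at $u=\sum_l\alpha_le_l$. Both have Lipschitz kernels, by (\ref{eq:grad}) in the case of $a_j$. These kernels are fixed functions built from piecewise polynomials and matrix exponentials, so they can be evaluated in time polynomial in the number of digits. Since $k$ is the Morse index,
\begin{equation}\label{eq:Qlow}
Q(u)+\sum_j\lambda_ja_j(u)^2=Q\Big(u-\sum_ja_j(u)e_j\Big)\ge0\qquad(u\in L^2).
\end{equation}
Let $G$ bound all $|a_j|$ and $|b_j|$ on $\cU$, and fix an integer $\Gamma\ge2G\sum_j\lambda_j$.

\subsection{Results}

In the next theorem, constants depend only on $A_0$, $B_0$, $g$ and $M$.

\begin{theorem}\label{th:lq}
{\rm(i)} Every problem in $\mathcal K$ satisfies $N(\eps)\le C\eps^{-k/2}$, and its $\eps$-problem can be solved with $Cp^{O(1)}\eps^{-k/2-3}$ evaluations and arithmetic operations.

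{\rm(ii)} Some problem in $\mathcal K$ with $2k$ objectives satisfies $N(\eps)\ge c\,\eps^{-k/2}$.

{\rm(iii)} Under SETH, there is no $\gamma>0$ for which the $\eps$-problem on $\mathcal K$ can be solved in time $O(p^{O(1)}\eps^{-k/2+\gamma})$.
\end{theorem}
\begin{proof}
(i) The trajectory is linear in $u$, so each $J_i-Q$ is convex. By (\ref{eq:Qlow}), $\Lambda u=(\sqrt{2\lambda_j}\,a_j(u))_j$ is a convexifier of rank $k$, and Theorem~\ref{th:weight} applies.

(ii) Take the objectives $Q\pm\Gamma a_j$, $1\le j\le k$. Let $\alpha,\alpha'\in[0,1]^k$ have mean $\bar\alpha$, and let $y$ be the midpoint of $J(\sum\alpha_je_j)$ and $J(\sum\alpha'_je_j)$. For every $u\in\cU$,
\begin{align*}
\max_i(J_i(u)-y_i)&=Q(u)+\sum_j\lambda_j\bar\alpha_j^2+\Gamma\|a(u)-\bar\alpha\|+\frac14\sum_j\lambda_j(\alpha_j-\alpha_j')^2\\
&\ge\frac14\sum_j\lambda_j(\alpha_j-\alpha_j')^2,
\end{align*}
by (\ref{eq:Qlow}) and the choice of $\Gamma$. Apply Lemma~\ref{lem:mid} to a grid of mesh $C\sqrt\eps$ in $[0,1]^k$.

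(iii) Consider a CNF formula with $r$ variables, where we may assume that $k$ divides $r$. Split the variables into $k$ equal groups, and number the assignments of each group from $0$ to $R-1$, where $R=2^{r/k}$. Let $\chi(s)=\max\{0,1-4s^2\}^3$. For a clause $\kappa$ and a group $j$, put
$$
h_{j\kappa}(s)=\lambda_js^2-\frac{\theta}{R^2}\sum_l\chi(Rs-l),
$$
where the sum is over the assignments $l$ of group $j$ that satisfy $\kappa$. At each $s$, at most one term of the sum is nonzero. Hence $h_{j\kappa}$ can be evaluated in polynomial time, and its second derivative is continuous and bounded independently of the formula. For a small fixed rational $\theta>0$, it is convex.

For each clause $\kappa$ and each $\sigma\in\{-1,1\}^k$, introduce the objective
$$
J_{\kappa\sigma}(u)=Q(u)+\sum_j\int_0^1\omega_j(t)\,h_{j\kappa}\Big(\frac{u^1(t)}\eta\Big)dt+\Gamma\sum_j\sigma_j\big(a_j(u)-b_j(u)\big).
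$$
This problem belongs to $\mathcal K$, and $p$ is $2^k$ times the number of clauses. There are two cases.

\begin{enumerate}
\item Some assignment $(l_1,\dots,l_k)$ satisfies the formula. For $u=\sum_j(l_j/R)e_j$, the quadratic terms cancel and the last sum vanishes. Every clause is satisfied by at least one group, so $J_{\kappa\sigma}(u)\le-\theta/R^2$ for all $\kappa$ and $\sigma$. Hence $\varphi(0)\le-\theta/R^2$.

\item The formula is unsatisfiable. Given $u\in\cU$, let $l_j$ be an element of $\{0,\dots,R-1\}$ nearest to $Rb_j(u)$. Some clause $\kappa$ is false under $(l_1,\dots,l_k)$, and then $h_{j\kappa}(b_j(u))=\lambda_jb_j(u)^2$ for all $j$. Jensen's inequality and (\ref{eq:Qlow}) give
$$
\max_\sigma J_{\kappa\sigma}(u)\ge\sum_j\Big(\lambda_j\big(b_j(u)^2-a_j(u)^2\big)+\Gamma|a_j(u)-b_j(u)|\Big)\ge0 .
$$
Hence $\varphi(0)\ge0$.
\end{enumerate}

Solving the $\eps$-problem with $\eps=\theta/(3R^2)$ therefore decides satisfiability. Since $\eps^{-k/2+\gamma}=O(2^{(1-2\gamma/k)r})$, the supposed algorithm would contradict SETH.
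\end{proof}

\subsection{Discussion}

For $\dot x=u$ with $n=m=1$ and $g=u^2-\omega^2x^2$, the index $k$ is the number of integers $j\ge1$ with $(j-\frac12)\pi<\omega$. The worst-case exponent of $N(\eps)$ thus increases by $1/2$ each time $\omega$ crosses an odd multiple of $\pi/2$. Under SETH, the exponent of the running time stays within $3$ of it. By contrast, for any fixed $p$, a lattice method has an exponent that does not depend on $\omega$.

The same example shows that $(\mathbf{H_3})$ cannot be weakened to convexity in $u$. Multiplying all costs by a small constant brings these classes, for every rational $\omega$, under a single bound $M$. For $\mu=0$ there is therefore no polynomial bound on $N(\eps)$ that is uniform in the problem, and under SETH no algorithm polynomial in $p$ and $1/\eps$.

\section{Conclusion}\label{s:con}

For Lipschitz problems with at least two states and enough control values, we have determined the worst-case number of convex sets needed to describe $\cV$. Under ETH, and for polynomially related parameters, we have also determined the worst-case cost of a Chebyshev scalarization. Both results hold up to logarithmic factors in the exponent. For smooth control-affine problems with strongly convex running costs, both quantities are polynomial in $1/\eps$, with an exponent independent of the numbers of states and objectives.

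We have not removed the logarithmic factors, the additive gap of $3$ in Theorem~\ref{th:lq}, or the possible gap between $k^-$ and $k^+$ in Theorem~\ref{th:morse}. It would also be of interest to find an algorithm whose exponent adapts to $k^+$, and to treat state constraints and the exit-time problems of \cite{KV}.

\end{document}
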